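# The Success Probability of Gaussian Continuation on Random RBF Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian continuation smooths a function heavily and follows a minimizer while the smoothing is removed. We determine, up to constant factors, how often it finds the global minimum of a random Gaussian radial basis function (RBF) model. The model is periodic, the dimension $d$ is fixed, and the shape parameter $\gamma$ tends to zero. The weights form a stationary Gaussian noise with spectral density $|\ell|^{\theta-d}$, where $0<\theta\le d$. Put $r=\gamma(\log 1/\gamma)^{1/\theta}$. For $d=1$, the exact solution curve exists almost surely and ends at a global minimizer with probability of order $r$. In every dimension, any method that works in fixed relative precision, inside trust regions proportional to the smoothing scale, ends within $3\gamma$ of a global minimizer with probability $O(r^d)$. A greedy method on a sufficiently fine grid attains this order, even if it starts with smoothing of order $r$ only. The proofs rest on a localization theorem that decouples the path from the high frequencies of the model.

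**Keywords:** global optimization; radial basis function; Gaussian transform; continuation method; average-case analysis; Gaussian random field

## 1 Introduction

Derivative-free methods often replace an expensive objective function by a *Gaussian RBF model*

$$m(x)=\sum_i w_i\exp\left(-\frac{|x-p_i|^2}{\gamma^2}\right) \tag{1}$$

and then need its global minimizer. Pulkkinen, Mäkelä and Karmitsa [11] proposed to find it by *Gaussian continuation*, an idea developed in [10, 12]. The model is convolved with a Gaussian so wide that a single minimizer remains, and this minimizer is followed as the width decreases to zero.

Two basic questions are left open in [11]. The curve of minimizers is assumed to stay nondegenerate, and the probability $P_{succ}$ that it ends at the global minimizer is only measured. On random univariate models, the measured values fall from about 90% to about 50% as $\gamma$ decreases.

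Later theory does not determine this probability. Mobahi and Fisher [8] bound the value at the endpoint for a given function. Hazan, Levy and Shalev-Shwartz [4] prove global convergence when the minimizers at successive scales are assumed to be close and to lie in regions of strong convexity. Yi et al. [13] smooth a Gibbs density that is assumed to concentrate around a dominant minimum. For random signals, Lindeberg [7] computes how the number of extrema decreases under smoothing, but such counts do not identify the extremum that survives. Sharp results on coarse-to-fine search are known for random energy models on trees [1], where different levels are independent. We know of no earlier result on the order of $P_{succ}$.

We study periodic models whose weights form a Gaussian noise with a correlation exponent $\theta\in(0,d]$. Independent weights correspond to $\theta=d$. We prove that, as $\gamma\to0$,

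$$P_{succ}\asymp\gamma^d(\log 1/\gamma)^{d/\theta}. \tag{2}$$

For $d=1$ this holds for the exact solution curve, whose existence we also prove. For $d\ge2$ the curve can end in a fold [3], so we treat finite-precision trust region methods instead. In every dimension, (2) is the best order attainable in that class.

A blind guess hits the deepest well with probability of order $\gamma^d$. Continuation therefore gains an unbounded factor, but only a power of a logarithm, however small $\theta>0$ is. Moreover, the greedy method obtains the full order of this gain from scales below $r=\gamma(\log 1/\gamma)^{1/\theta}$. Smoothing the model until it is unimodal adds at most a constant factor.

The main difficulty is that the smoothed model at any one scale determines the model at all scales, so no fresh randomness appears as the smoothing is removed. We show that the position of the path can nevertheless be predicted from low frequencies alone, with an error that does not accumulate over the scales. We combine this with classical tools of Gaussian extreme value theory, namely Pickands' discretization and regression on a high value [6]. Our use of quantitative nondegeneracy to stabilize a zero set follows Nazarov and Sodin [9].

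Section 2 introduces the model, and Section 3 states the results. Sections 4 and 5 deal with stability and localization. The success probabilities are estimated in Section 6, and Section 7 lists open problems. Technical estimates are proved in Appendix A.

## 2 The Random RBF Model

Let $\mathbb T=\mathbb R^d/\mathbb Z^d$, with distance $|x-y|$ and balls $B(x,R)$. A *weight distribution* $w$ is given by Fourier coefficients $\hat w_\ell=\overline{\hat w_{-\ell}}$, $\ell\in\mathbb Z^d\setminus\{0\}$, of at most polynomial growth. Define

$$H(x,s)=\int_{\mathbb R^d}\frac{e^{-|x-p|^2/s^2}}{(\sqrt\pi s)^d}\,w(dp)=\sum_{\ell\neq0}\hat w_\ell\,e^{-\pi^2s^2|\ell|^2}e^{2\pi i\ell\cdot x}.$$

The RBF model is $m=H(\cdot,\gamma)$, and its Gaussian transform is $\langle m\rangle_\sigma=H(\cdot,\sqrt{\gamma^2+\sigma^2})$. Continuation thus lowers $s$ from $\infty$ to $\gamma$. Omitting $\ell=0$ only changes $m$ by a constant.

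**Definition 2.1.** *The* random RBF model *with exponent $\theta\in(0,d]$ has $\hat w_\ell=|\ell|^{(\theta-d)/2}\xi_\ell$. The $\xi_\ell$ are standard complex Gaussian variables, independent except that $\xi_{-\ell}=\overline{\xi_\ell}$.*

For $\theta=d$ the weights are white noise. This is the limit of (1) for many uniformly distributed centres with independent centred weights (see Remark 5.1).

We write $V^2=\operatorname{Var}m(x)$, denote the correlation function of $m$ by $\rho$, and put

$$r=\gamma(\log1/\gamma)^{1/\theta}.$$

Throughout, $\gamma$ is sufficiently small. Positive constants $c,C$ may depend on $d$, $\theta$ and other fixed parameters, but not on $\gamma$ or the scale. The relation $\asymp$ means equality up to such constants.

*Level* $k$ consists of the scales $I_k=[2^{-k-1},2^{-k}]$ for $k\geq1$, and $I_0=[1/2,\infty)$. Define $k_\gamma$ by $2^{-k_\gamma-1}<\gamma\le2^{-k_\gamma}$. We measure a field at level $k$ by

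$$\|F\|_{k,x,R}=\sup\left\{2^{-k(|\alpha|+\theta/2)}|\partial_y^\alpha F(y,s)|:\ |\alpha|\le5,\ |y-x|\le R2^{-k},\ s\in I_k\right\}.$$

*Band* $j\ge0$ consists of the frequencies $2^{j-1}<|\ell|\le2^j$, and $H_j$ is the corresponding part of $H$. The $\sigma$-algebra $\mathcal F_k$ is generated by the bands $j<k$.

We often use the following consequence of the Sobolev and Borell–TIS inequalities [2].

**(G)** If a centred smooth Gaussian field on a unit cube of dimension at most $d+1$ has derivatives of orders $0,\dots,d+2$ with variance at most $1$, then its supremum norm exceeds $\lambda$ with probability at most $Ce^{-c\lambda^2}$.

**Lemma 2.1.** *Put $b_i=2^{i\theta/2}$ for $i\le0$ and $b_i=\exp(-2^i)$ for $i>0$.*

*(a) For $R\ge1$, we have $\mathbb P(\|H_j\|_{k,x,R}>\lambda b_{j-k})\le CR^de^{-c\lambda^2}$.*

*(b) The average of $1-\cos2\pi\ell\cdot z$ over a cube of $n^d$ lattice points $\ell$, $n\ge2$, is at least $c\min(1,n^2|z|^2)$.*

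*(c) We have $V^2\asymp\gamma^{-\theta}$, $\ 1-\rho(z)\ge c\min(1,|z|^2/\gamma^2)$ and $|\rho(z)|\le C(\gamma/|z|)^\theta$.*

*Proof.* See Appendix A. □

## 3 Continuation Methods and Their Success Probabilities

A *tracking rule* assigns measurably to each weight distribution a path $X(s)\in\mathbb T$, $0<s\le1$. Its output is $X(\gamma)$, and we write $X_k=X(2^{-k})$.

### 3.1 The Solution Curve

Let $d=1$ and $\hat w_1\ne0$. For large $s$ the first harmonic dominates, and $H(\cdot,s)$ has exactly one local minimizer. The *solution curve* $X(s)$ continues it towards smaller $s$ for as long as $H_{xx}(X(s),s)>0$. This is the periodic version of the initial value problem in [11]. Where the curve does not exist, we put $X(s)=0$.

**Theorem 3.1.** *Let $d=1$ and $0<\theta\le1$. Almost surely the solution curve exists for all $s>0$, and*

$$\mathbb P\big(X(\gamma)\text{ is a global minimizer of }m\big)\asymp\gamma(\log1/\gamma)^{1/\theta}.$$

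### 3.2 Trust Region Rules

Fix a radius $\Delta\ge2$ and a precision $\eta$ such that $1/\eta$ is an even integer. Let $\Gamma_k=\eta2^{-k}\mathbb Z^d/\mathbb Z^d$.

**Definition 3.1.** *A* trust region rule *starts from a fixed point $X_0$. At level $k$ it reads the integer parts of the numbers*

$$\eta^{-1}2^{-k(|\alpha|+\theta/2)}\partial^\alpha H(y,s),\qquad|\alpha|\le5,\quad y\in\Gamma_k,\quad s\in[2^{-k-1},2^{-k}]\cap\eta2^{-k}\mathbb Z, \tag{3}$$

*for $y\in B(X_k,\Delta2^{-k})$. It then chooses $X_{k+1}\in B(X_k,\Delta2^{-k})$ as an arbitrary function of everything read so far. We put $X(s)=X_k$ for $2^{-k-1}<s\le2^{-k}$. The rule* succeeds *if $m$ has a global minimizer within distance $3\gamma$ of $X(\gamma)$.*

The output uses only scales $s\ge\gamma$. Any number of predictor and corrector iterations based on the rounded data is allowed. The simplest example is the following.

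> **Algorithm 1: Greedy Rule.**
> Choose a starting level $k_0$ and a point $X_0=\dots=X_{k_0}\in\Gamma_{k_0}$.
> **for** $k=k_0,k_0+1,\dots$ **do**
>   $X_{k+1}\leftarrow$ a point of $\Gamma_k\cap B(X_k,\Delta2^{-k})$ with the smallest rounded value of $H(\cdot,2^{-k-1})$.

**Theorem 3.2.** *Let $d\ge1$ and $0<\theta\le d$.*

*(a) Every trust region rule succeeds with probability at most $Cr^d$, where $C=C(d,\theta,\Delta,\eta)$.*

*(b) If $\eta\le\eta_0(d,\theta)$ and $2^{-k_0}\ge r/2$, the greedy rule succeeds with probability at least $cr^d$.*

*(c) Suppose in addition that $2^{-k_0}\le r$, and run the greedy rule from each of the $O(r^{-d})$ points of $2^{-k_0}\mathbb Z^d/\mathbb Z^d$. Then some run succeeds with probability at least $c$.*

By (a), the number of separate runs in (c) is optimal in order.

### 3.3 Depth of the Output

Our last result concerns the function value at the output. For the solution curve, it shows that the behaviour changes at $\theta=0$.

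**Theorem 3.3.** *(a) Let $0<\theta\le d$. The solution curve ($d=1$) and all trust region rules satisfy $\mathbb P(|m(X(\gamma))|>\lambda V)\le Ce^{-c\lambda^2}$.*

*(b) For the solution curve, the ratio $\mathbb E\,m(X(\gamma))/\mathbb E\min m$ is of order $(\log1/\gamma)^{-1/2}$ if $0<\theta\le1$. It is of order $1$ if Definition 2.1 is used with $\theta=0$.*

## 4 Stability

This section isolates the property shared by the two kinds of rules.

**Definition 4.1.** *A tracking rule is* stable *if for every $p\ge2$ there are numbers $A,t_*$ and events $\Omega_k(y,t)$, for $k\ge0$, $y\in\mathbb T$ and $t\ge t_*$, that are measurable in $y$ and satisfy (S1) and (S2). Here level $k$ is called $(y,t)$*-good *if*

$$|X_k-y|\le t^32^{-k},\qquad\|H\|_{k,y,2t^3}\le\sqrt t,\qquad\Omega_k(y,t)\text{ occurs}.$$

*(S1) For every value of the bands $j<k$, the conditional probability that $\|H\|_{k,y,2t^3}\le\sqrt t$ and $\Omega_k(y,t)$ fails is at most $t^{-p}$.*

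*(S2) Let level $i$ be $(y_i,t_i)$-good for $0\le i\le k$, where consecutive $t_i$ differ by a factor of at most $2$. Let $s\in[2^{-k-1},2^{-k}]$. Then $|X(s)-X_k|\le t_k2^{-k}$. If another weight distribution $\tilde w$ satisfies $\|\tilde H-H\|_{i,y_i,2t_i^3}\le t_i^{-A}$ for all $i\le k$, then its path satisfies $|\tilde X(s)-X(s)|\le2^{-k}/t_k$.*

**Lemma 4.1.** *Trust region rules are stable, with constants depending only on $p,d,\theta,\Delta,\eta$. In (S2) we even have $\tilde X(s)=X(s)$.*

*Proof.* Let $\Omega_k(y,t)$ be the event that none of the $O(t^{3d})$ numbers (3) with grid point in $B(y,2t^32^{-k})$ lies within $2t^{-A}/\eta$ of an integer. Given $\mathcal F_k$, each of them is Gaussian with variance at least $c$, because of the frequencies in $[2^k,2^{k+1})^d$. Thus (S1) holds with $A=p+3d+1$. In (S2), induction over the levels shows that both runs read the same integers. □

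**Lemma 4.2.** *The solution curve is stable. Under the hypotheses of (S2), it exists for $s\ge2^{-k-1}$, and for some $\nu=\nu(p)$,*

$$2^{-k(2+\theta/2)}H_{xx}(X(s),s)\ge t_k^{-\nu},\qquad s\in[2^{-k-1},2^{-k}]. \tag{4}$$

*Proof.* At level $k$ put $U(z,\tau)=2^{-k(1+\theta/2)}H_x(2^{-k}z,2^{-k}\tau)$ for $z\in\mathbb R$. Then $U_\tau=\frac\tau2U_{zz}$. The condition $\|H\|_{k,y,2t^3}\le\sqrt t$ bounds $U$ and its first four $z$-derivatives by $\sqrt t$ on the window $W=\{|z-2^ky|\le2t^3\}$.

Let $\tau^+=1$ for $k\ge1$ and $\tau^+=\sqrt{p\log t}$ for $k=0$. Put $N=\lfloor t/4\rfloor$, $J=\lceil2p\rceil+10$ and $\delta=t^{-\beta}$, where $\beta\ge11p$ is chosen below. We define $\Omega_k(y,t)$ by three conditions.

1. On $W\times[1/2,\tau^+]$ we have $\max(|U|,|U_z|,|U_{zz}|)\ge\delta$.
2. For each integer $n$ with $[n,n+1]\subset W$ and each $\tau=1-i/(2N)$, $0\le i<N$, there is $l\in\{0,\dots,J-1\}$ with $|U(n+l/J,\tau)|>\sqrt t/N$.
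3. If $k=0$, then $|\hat w_1|\ge t^{-p}$.

*Property (S1).* Consider a linear combination of $U,U_z,U_{zz}$ at one point, or of the $J$ values in condition 2. Up to a unimodular factor, its Fourier symbol $P(\zeta)$ is a quadratic polynomial or a sum $\sum_la_le^{2\pi i\zeta l/J}$, respectively. The frequencies $\pm2^k\zeta$ contribute

$$8\pi^22^{-k}\zeta^{1+\theta}e^{-2\pi^2\tau^2\zeta^2}|P(\zeta)|^2$$

to its variance.

The frequencies with $1\le\zeta<J+1$ are independent of $\mathcal F_k$. They split into $2^k$ progressions $\zeta,\zeta+1,\dots,\zeta+J-1$. On each progression, $\sum|P|^2$ is at least $c$ times the squared norm of the coefficients, by interpolation or by the discrete Parseval identity. Hence both conditional covariance matrices have smallest eigenvalue at least $ce^{-C\tau^2}$. This is at least $c$ for $\tau\le1$ and at least $t^{-C}$ for $\tau\le\tau^+$.

Suppose that the norm bound holds and condition 1 fails. Then $|U|,|U_z|,|U_{zz}|\le3\delta$ at some point of a fixed net of mesh $\delta/t$, which has at most $t^6\delta^{-2}$ points. This has probability at most $t^C\delta$, with $C$ independent of $\beta$. Condition 2 fails with probability at most $Ct^{4-J/2}$, and condition 3 with probability at most $t^{-2p}$. A large $\beta$ now gives (S1).

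*Start of the curve.* At level $0$ the norm bound gives $|\hat w_\ell|\le\sqrt t\,e^{\pi^2\ell^2/4}$. For $s\ge\tau^+$, the harmonics $|\ell|\ge2$ therefore contribute at most $C\sqrt t\,e^{-4\pi^2s^2}$ to $H_x$ and $H_{xx}$. This is negligible compared with $t^{-p}e^{-\pi^2s^2}$. So there is exactly one local minimizer for each $s\ge\tau^+$. It is nondegenerate, and $H_{xx}\ge t^{-11p}$ there when $s=\tau^+$. Uniqueness and nondegeneracy also hold for $\tilde w$ if $A>p$.

*Displacement.* For $\tau\le1$ we have $|U_\tau|\le\sqrt t/2$. At the points given by condition 2, $U$ thus stays nonzero while $\tau$ decreases by $1/(2N)$. The curve cannot cross these points, so it moves by at most $2$ in each such step. Its total displacement for $\tau\in[1/2,1]$ is at most $2N\le t/2$. In particular, it remains in $W$. For $k=0$ the window covers the whole circle.

*Nondegeneracy.* Let $q(\tau)>0$ be the value of $U_z$ on the curve. The velocity of the curve is $-\tau U_{zz}/(2q)$, and so

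$$\frac{d}{d\tau}q^2=\tau\,(qU_{zzz}-U_{zz}^2).$$

If $q\le q_*:=\delta^2/t$, condition 1 gives $|U_{zz}|\ge\delta$, and the right side is at most $-\delta^2/4$. As $\tau$ decreases, $q$ therefore never falls below the smaller of $q_*$ and its initial value. Since $\delta^2/8>q_*^2$, we also have $q(1/2)\ge q_*$, whatever the initial value.

Passing to the next level multiplies $q$ by $2^{-2-\theta/2}\ge1/8$. By induction the curve continues through all good levels, and (4) holds with $\nu=2\beta+2$ when $t_*$ is large.

*Perturbation.* In the tube of half-width $t^{-\nu-1}$ around the curve we have $U_z\ge t^{-\nu}/2$. Take $A=2\nu+3$. Then $\tilde U_z>0$ in the tube, and $\tilde U(\cdot,\tau)$ has exactly one zero there, within $t^{-\nu-2}$ of the curve. At the end of a level, this zero lies in the tube of the next level. At the start of level $0$, it is the unique local minimizer. These zeros therefore form the solution curve of $\tilde w$. □

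## 5 Localization of the Path

We now show that the bands $j<k$ predict the position of the path at level $k$. The error probability does not depend on the number of levels.

**Theorem 5.1.** *Consider a stable rule and $p\ge2$. Let $K\ge0$, let $t\ge t_0(p)$, and put $t_k=t(1+|k-K|)$. There are $\mathcal F_k$-measurable points $Y_k$ and an event $G(K,t)$ of probability at least $1-Ct^{-p}$ on which every level $k\ge0$ is $(Y_k,t_k)$-good. On this event,*

$$|X(s)-X_k|\le4t_k2^{-k}\qquad\text{for all }k\text{ and all }s\le2^{-k}. \tag{5}$$

*Proof.* We repeatedly use $t_i\le t_k(1+|i-k|)$. Let $n_k=\lceil\log_2t_k\rceil$. If $k\le n_k$, put $Y_k=0$. Otherwise, delete the bands $j\ge k$ from $w$, apply the rule, and let $Y_k$ be its position at $s=2^{-(k-n_k)}$.

Let $G(K,t)$ be the event that none of the exceptional events in (S1) occurs with $(y,t)=(Y_k,t_k)$, and that for all $j,k\ge0$, with $i=\min(j,k)$,

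$$\|H_j\|_{k,Y_i,30t_i^32^{k-i}}\le t_k^{1/4}(1+|j-k|)\,b_{j-k}. \tag{6}$$

Band $j$ is independent of $Y_i$. By (S1) and Lemma 2.1(a), the event fails with probability at most

$$\sum_kt_k^{-p}+C\sum_{j,k}(t_i^32^{k-i})^d\exp\left(-c\sqrt{t_k}\,(1+|j-k|)^2\right)\le Ct^{-p}.$$

Assume that $G(K,t)$ occurs and that all levels below $k$ are good. Since $\sum_{n\ge0}(1+n)2^{-n}=4$, property (S2) gives

$$|X_k-X_i|\le4t_i2^{-i},\qquad i\le k. \tag{7}$$

We first show that $|X_k-Y_k|\le t_k^32^{-k}$. If $k\le n_k$, the right side exceeds the diameter of $\mathbb T$. Otherwise let $i<k-n_k$. By (6), deleting the bands $j\ge k$ changes $H$ in the norm $\|\cdot\|_{i,Y_i,2t_i^3}$ by at most

$$t_i^{1/4}\sum_{j\ge k}(1+j-i)\exp(-2^{j-i}).$$

This is at most $t_i^{-A}$, because $2^{k-i}\ge t_k\ge t_0$ and $t_i\le4^{k-i}$. Hence (S2) gives $|Y_k-X_{k-n_k}|\le2^{n_k-k}$. Together with (7), this yields

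$$|X_k-Y_k|\le5t_{k-n_k}2^{n_k-k}\le10t_k^2(1+n_k)2^{-k}\le t_k^32^{-k}.$$

For $j\le k$ we have $t_k^32^{-k}\le8t_j^32^{-j}$. Using (7) again, we get

$$B(Y_k,2t_k^32^{-k})\subset B(Y_j,30t_j^32^{-j}).$$

Summing (6) over $j$ gives $\|H\|_{k,Y_k,2t_k^3}\le Ct_k^{1/4}\le\sqrt{t_k}$. Thus $\Omega_k(Y_k,t_k)$ occurs and level $k$ is good. This completes the induction, and (5) follows in the same way as (7). □

Letting $t\to\infty$ proves the existence statement of Theorem 3.1. Another consequence is that the field seen from the path has Gaussian tails, although the path is selected by the field.

**Corollary 5.1.** *Let $Q$ be obtained from $H$ by multiplying $\hat w_\ell$ by real numbers $a_\ell=a_{-\ell}$ with $|a_\ell|\le\exp(2-2^{-K}|\ell|)$. For a stable rule, $s_0\le2^{-K}$ and $R\ge1$, put*

$$Z(R)=\sup\left\{2^{-K(|\alpha|+\theta/2)}|\partial^\alpha Q(y,s)|:\ |\alpha|\le5,\ 0\le s\le2^{-K},\ |y-X(s_0)|\le R2^{-K}\right\}.$$

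*Then $\mathbb P(Z(R)>\lambda)\le CR^de^{-c\lambda^2}$.*

*Proof.* Write $Q=\sum_{j\le K}Q_j$, where $Q_j$ is band $j$ for $j<K$ and $Q_K$ is the remainder. Let $\varphi_j(y)$ be the supremum of $2^{-j(|\alpha|+\theta/2)}|\partial^\alpha Q_j(y,s)|$ over $|\alpha|\le5$ and $0\le s\le2^{-j}$. This function is independent of $\mathcal F_j$. By (G), its supremum on a fixed ball of radius $2^{-j}$ has tail at most $Ce^{-c_1\lambda^2}$.

Let $Z_j$ be its supremum on $B(X(s_0),R2^{-j})$. On $G(j,t)$, this ball lies in $B(Y_j,(R+2t^3)2^{-j})$. Therefore

$$\mathbb P(Z_j>\lambda)\le Ct^{-2}+C(R+2t^3)^de^{-c_1\lambda^2}.$$

The choice $t=\max(t_0,e^{c_1\lambda^2/(6d)})$ bounds this by $CR^de^{-c\lambda^2}$. Finally, $Z(R)\le\sum_j2^{-(K-j)\theta/2}Z_j$. A union bound with thresholds $c\lambda2^{(K-j)\theta/4}$ finishes the proof. □

**Remark 5.1.** Let $d=1$, and periodize (1) with $n$ independent uniform centres and independent, identically distributed weights of mean zero and finite positive variance. For fixed $\gamma$, the success probability of the solution curve converges as $n\to\infty$ to the one in Theorem 3.1 with $\theta=1$.

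Indeed, the normalized weights converge in law to white noise in the Hilbert norm $(\sum|\hat w_\ell|^2/\ell^2)^{1/2}$. By Theorem 5.1 and (S2), $X(\gamma)$ is continuous at almost every $w$ in this norm. It is a nondegenerate minimizer, and the global minimizer is almost surely unique [5, Lemma 2.6]. Hence success is locally constant at almost every $w$.

## 6 Estimates for the Success Probability

The idea is to plant a deepest well using only frequencies above $L\asymp1/r$. These carry nearly all of the variance, so the restriction costs only a constant factor in probability. At the same time, such a well is almost invisible at scales much larger than $r$.

### 6.1 Planting a Deep Well

Put $f=-m/V$. Let $\mathcal N\subset\mathbb T$ be the grid of mesh $1/\lceil\gamma^{-1}\sqrt{\log1/\gamma}\rceil$. Define $u$ by $|\mathcal N|\bar\Phi(u)=1$, where $\bar\Phi$ is the standard normal tail. Then $u^2\asymp\log1/\gamma$, the mesh is of order $\gamma/u$, and $(\gamma/r)^\theta\asymp u^{-2}$.

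**Lemma 6.1.** *(a) Except with probability $\gamma^d$, a point $x\in\mathcal N$ nearest to a global maximizer of $f$ satisfies $f(x)\ge\max f-C/u$. Moreover, $\mathbb P(\max f>u+\lambda/u)\le Ce^{-\lambda}+\gamma^d$.*

*(b) If $S$ is the maximum of $f$ on a fixed cube, then $\mathbb E\exp(qu(u-S)_+)\le C_q$ for every $q\ge1$.*

*Proof.* See Appendix A. □

Let $L\asymp1/r$. Let $\chi$ take values in $[0,1]$, vanish on $[0,1)$ and equal $1$ on $[2,\infty)$. Obtain $m^>$ from $m$ by inserting the multiplier $\chi(|\ell|/L)$, and put

$$m^<=m-m^>,\qquad v^2=\operatorname{Var}m^>(x),\qquad g_x=-m^>(x)/v.$$

The covariance of $H(x+z,s)$ and $-g_x$ is

$$\Psi(z,s)=v^{-1}\sum_\ell\chi(|\ell|/L)\,|\ell|^{\theta-d}e^{-\pi^2(s^2+\gamma^2)|\ell|^2}\cos2\pi\ell\cdot z.$$

Let $g$ be a standard normal variable independent of $w$. By Gaussian regression, the field *planted at $x$*,

$$\tilde H(y,s)=H(y,s)-a\Psi(y-x,s),\qquad a=g-g_x, \tag{8}$$

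has the same law as $H$. Its associated objects carry a tilde.

The frequencies $|\ell|<2L$ carry a fraction $O(u^{-2})$ of $V^2$. Hence $v/V=1+O(u^{-2})$ and $\Psi(z,\gamma)/V=\rho(z)+O(u^{-2})$. If $|g|,|g_x|=O(u)$, Lemma 2.1(c) gives

$$\tilde f(x)=g-\frac{m^<(x)}V+O(1/u),\qquad\tilde f(y)=f(y)+O(1/u)\quad\text{for }|y-x|\ge r. \tag{9}$$

### 6.2 The Upper Bound

Here we take $\chi$ smooth and $L=2^K$, where $r/2<2^{-K}\le r$.

**Lemma 6.2.** *Let $|a|=O(u)$. For $k<K$ we have $\|a\Psi\|_{k,0,\infty}\le Cb_{K-k}$. For all $k$ and all integers $n>d+5$ we have $\|a\Psi\|_{k,z,0}\le C_nb_{K-k}(L|z|)^{-n}$.*

*Proof.* See Appendix A. □

**Theorem 6.1.** *For every stable rule, the probability that $m$ has a global minimizer in $B(X(\gamma),r)$ is at most $Cr^d$.*

*Proof.* By Lemma 6.1(a), the probability is at most $\gamma^d+\sum_{x\in\mathcal N}\mathbb P(E_x)$, where

$$E_x=\{|X(\gamma)-x|\le2r,\ \ f(x)\ge\max f-C/u\}.$$

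We compute $\mathbb P(E_x)$ using the field planted at $x$. We may assume $|g|,|g_x|\le Cu$, at a total cost of $\gamma^d$.

We claim that a distant well does not attract the path. Take $p=30d$ and $t$ large. Suppose that $G(K,t)$ occurs for the unplanted field and that $|x-X_K|\ge t^52^{-K}$. We check the perturbation condition of (S2) at every level $k$.

- If $2^{K-k}\ge t$, then $t_k\le4^{K-k}$, and so $Cb_{K-k}\le t_k^{-A}$.
- Otherwise, (5) shows that $B(Y_k,2t_k^32^{-k})$ lies within $Ct^4(\log t)^32^{-K}$ of $X_K$. It is therefore at distance at least $t^52^{-K}/2$ from $x$. Lemma 6.2 with $n\ge A$ bounds the perturbation there by $Cb_{K-k}t^{-5n}\le t_k^{-A}$.

Thus $|\tilde X(\gamma)-X(\gamma)|\le2\gamma$, and (5) gives $|\tilde X(\gamma)-x|>2r$, as claimed.

Let $D=t^5$, where $t$ is the least sufficiently large power of two for which $G(K,t)$ occurs. Then $\mathbb P(D\ge R)\le CR^{-6d}$. Let $Z(R)$ be as in Corollary 5.1, with $s_0=2^{-K}$ and $a_\ell=1-\chi(|\ell|/L)$. Fix two disjoint closed cubes, and let $S$ be the smaller of the maxima of $f$ on them. One of the cubes is at distance at least $r$ from $x$. By the claim and (9), the planted field can satisfy $E_x$ only if

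$$|x-X_K|\le D2^{-K}\qquad\text{and}\qquad g\ge S-C(1+Z(D))/u.$$

The variable $g$ is independent of $X_K,D,S,Z$, and $\bar\Phi(u-b)\le e^{(u+1)b}\bar\Phi(u)$ for $b\ge0$. Consequently,

$$\sum_x\mathbb P(E_x)\le\gamma^d+Cr^d\,\mathbb E\left[D^d\,e^{CZ(D)}\,e^{2u(u-S)_+}\right].$$

Corollary 5.1 gives $\mathbb Ee^{qZ(R)}\le C_qR^d$. We split the expectation according to the value $R$ of $D$, and apply Hölder's inequality and Lemma 6.1(b). This bounds it by

$$C\sum_RR^d\cdot R^{-2d}\cdot R^{d/3}\le C,$$

since $R$ runs through powers of two. □

This proves the upper bound in Theorem 3.1, as well as Theorem 3.2(a).

### 6.3 The Lower Bound

We now take $\chi=1_{[1,\infty)}$. We fix a large number $M$ and then let $\gamma$ be small depending on $M$. Only constants written $c_M,C_M$, and those implicit in (9), depend on $M$. Define the integer $K$ and the numbers $L,\varepsilon,s_1$ by

$$1\le\frac{(r2^K)^{\theta/2}}{\exp(\pi^2M^2-\sqrt M)}<2^{\theta/2},\qquad L=M2^K,\qquad\varepsilon=M^{-d-4},\qquad s_1=(1-M^{-3/2})2^{-K}.$$

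Then $c_Mr\le2^{-K}<r/2$. With these choices the well appears abruptly: it is negligible at scale $2^{-K}$ and dominant at scale $s_1$.

**Lemma 6.3.** *Let $u/2\le a\le3u$ and $\gamma\le s\le2^{-K}$. Put $\omega(s)=\max(L,1/s)$. Let $\kappa=1$ if $s\le1/L$ and $\kappa=M^{-2d-4}$ otherwise.*

*(a) For $k<K$ we have $\|a\Psi\|_{k,0,\infty}\le M^Ce^{-\sqrt M}2^{k-K}$.*

*(b) If $s\le s_1$, then $a\Psi(0,s)\ge e^{\sqrt M}(2^Ks)^{-\theta/2}s^{-\theta/2}$.*

*(c) We have $c\kappa\min(1,|z|^2/s^2)\le1-\Psi(z,s)/\Psi(0,s)\le C\omega^2|z|^2$.*

*(d) If $d=1$, there is a constant $c_0\in(0,1)$ such that $-\Psi_{zz}(z,s)\ge c\,\omega^2\Psi(0,s)$ for $|z|\le c_0/\omega$.*

*Proof.* See Appendix A. □

*Proof of the lower bounds in Theorems 3.1 and 3.2.* We treat the curve and the greedy rule together. We take $p=2$, and put $\Delta=1$ for the curve.

**Step 1: Many planting sites are regular.** Call $x\in\mathcal N$ *regular* if

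$$\|H\|_{k,x,2\Delta}\le M(1+k-K)\quad\text{for all }k\ge K,$$

$$\|H\|_{k_\gamma,x,1}\le M,\qquad|m^<(x)|\le ML^{\theta/2},\qquad|f|\le\sqrt u\ \text{ on }B(x,r).$$

Let $\mathcal E$ be the event that $G(K,M^3)$ and $G(K,\log M)$ occur, that $\max f\le u+M/u$, and that at least half of the points of $\mathcal N\cap B(X_K,\varepsilon2^{-K})$ are regular. We claim that $\mathbb P(\mathcal E)\ge1/2$.

Theorem 5.1 and Lemma 6.1(a) handle all requirements but the last. For the last one, split each field into the bands $j<K$ and the bands $j\ge K$, and require half of each bound for each part.

By Corollary 5.1, the low parts satisfy their bounds for all $x\in B(X_K,2^{-K})$, except with probability $Ce^{-cM^2}+o(1)$ as $\gamma\to0$. Here we use $R=2\Delta+1$ and $\lambda=M/2$ for the first three bounds, and $R=1+r2^K\le C_M$ and $\lambda=u$ for the fourth.

By (G), the high parts violate their bounds at a fixed $x$ with probability at most $Ce^{-cM^2}+C(r/\gamma)^de^{-cu}$. They are independent of the point $Y_K$ belonging to $G(K,M^3)$. On that event, $B(X_K,\varepsilon2^{-K})$ lies in $B(Y_K,2M^92^{-K})$, which contains at most $M^C$ times as many points of $\mathcal N$. Markov's inequality proves the claim.

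In Steps 2 and 3, we assume that $\mathcal E$ occurs and plant at a regular point $x\in B(X_K,\varepsilon2^{-K})$. We also assume that

$$u+\Lambda/u\le g\le2u, \tag{10}$$

where $\Lambda=\Lambda(M)$ is large. Regularity gives $|g_x|\le C_M$, and so $u/2\le a\le3u$.

**Step 2: The planted well is the deepest.** By (9) and regularity, $\tilde f(x)\ge u+(\Lambda-C_M)/u$. Outside $B(x,r)$ we have $\tilde f\le u+C_M/u$, which is smaller. Inside this ball, Lemma 6.3(c) with $s=\gamma$ gives

$$\tilde f(x+z)-\tilde f(x)\le\begin{cases}2\sqrt u-cu,&\gamma\le|z|\le r,\\ CM|z|/\gamma-cu|z|^2/\gamma^2,&|z|\le\gamma.\end{cases}$$

Hence all global minimizers of $\tilde m$ lie in $B(x,CM\gamma/u)$.

**Step 3: The path enters the well.** By Lemma 6.3(a), property (S2) applies on $G(K,M^3)$ at the levels $k<K$. Thus $|\tilde X_K-X_K|\le M^{-3}2^{-K}$. For the greedy rule, $\tilde X_K=X_K$.

*The solution curve.* Put $h(s)=c_0/\omega(s)$. We show that

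$$\pm\tilde H_x(x\pm h(s),s)>0,\qquad\gamma\le s\le2^{-K}. \tag{11}$$

By Lemma 6.3(d), the planted term contributes at least $ca\Psi(0,s)/s>0$ to the left side.

If $s\le s_1$ and $s\in I_k$, this contribution is at least $ce^{\sqrt M}2^{(k-K)\theta/2}s^{-1-\theta/2}$. It exceeds the unplanted term, whose modulus is at most $M(1+k-K)s^{-1-\theta/2}$ by regularity.

If $s_1\le s\le2^{-K}$, then $h(s)=c_02^{-K}/M$, and the unplanted term has the required sign by itself. Indeed, use (4) on $G(K,\log M)$ and expand at $(X_K,2^{-K})$. This gives

$$\pm2^{-K(1+\theta/2)}H_x(x\pm h(s),s)\ge c(\log M)^{-\nu}M^{-1}-C\sqrt{\log M}\,M^{-3/2}>0.$$

The planted curve exists almost surely, because $\tilde H$ has the law of $H$. At $s=2^{-K}$ it lies between $x-h(s)$ and $x+h(s)$, and by (11) it cannot cross these barriers. Therefore $|\tilde X(\gamma)-x|<c_0\gamma$. On $B(x,c_0\gamma)$, Lemma 6.3(d) and regularity give $\tilde f''\le(CM-cu)\gamma^{-2}<0$. This interval thus contains only one critical point, and by Step 2 it is the global minimizer.

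*The greedy rule.* We show by induction that $|\tilde X_k-x|\le2^{-k}$ for $K\le k\le k_\gamma$. Suppose that this holds for some $k<k_\gamma$. Put $s=2^{-k-1}$, and let $y_0$ be a point of $\Gamma_k$ nearest to $x$. Since $K\ge k_0$, we have $X_K\in\Gamma_K\subset\Gamma_k$. Hence

$$|y_0-x|\le\min(\varepsilon2^{-K},\sqrt d\,\eta s),$$

and $y_0$ lies in the trust region.

The quantity $\omega|y_0-x|$ is at most $\sqrt d\,\eta$ if $s\le1/L$, and at most $M^{-d-3}$ otherwise. Let $\eta\le\eta_0$, and let $y$ be a candidate with $|y-x|\ge s$. Parts (b) and (c) of Lemma 6.3 give

$$2^{-k\theta/2}\left(\tilde H(y,s)-\tilde H(y_0,s)\right)\ge cM^{-2d-4}e^{\sqrt M}2^{(k-K)\theta/2}-2M(1+k-K)>1.$$

So $y$ is not selected, which completes the induction. The output is within $2\gamma$ of $x$, and the run succeeds by Step 2.

**Step 4: Counting.** Let $E'_x$ be the event that the run succeeds and all global minimizers lie in $B(x,CM\gamma/u)$. We evaluate its probability by planting at $x$. Condition (10) is independent of $w$ and has probability at least $c_M/|\mathcal N|$. Steps 1–3 give

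$$\sum_{x\in\mathcal N}\mathbb P(E'_x)\ge\mathbb P(\mathcal E)\cdot c|\mathcal N|(\varepsilon2^{-K})^d\cdot\frac{c_M}{|\mathcal N|}\ge c_Mr^d.$$

At most $C_M$ of the events $E'_x$ occur simultaneously. Hence $\mathbb P(\bigcup_xE'_x)\ge c_Mr^d$. Since $M$ is fixed, this proves Theorems 3.1 and 3.2(b).

In Theorem 3.2(c), each run ends within $2\Delta r$ of its starting point. The event $\bigcup_xE'_x$ can therefore occur for only a bounded number of runs at once. Summing its probability over the $2^{dk_0}\ge r^{-d}$ runs proves (c). □

### 6.4 Proof of Theorem 3.3

Part (a) is Corollary 5.1 with $K=k_\gamma$, $s_0=\gamma$ and $a_\ell=e^{-\pi^2\gamma^2|\ell|^2}$.

For (b), the heat equation gives $\frac d{ds}H(X(s),s)=\frac s2H_{xx}>0$ along the curve. Fix $t$ so that $\mathbb P(G(K,t))\ge1/2$ for all $K$. On this event, (4) shows that the value falls by at least $c2^{K\theta/2}$ during level $K$. Consequently,

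$$-\mathbb E\,m(X(\gamma))\ge c\sum_{K<k_\gamma}2^{K\theta/2}-C. \tag{12}$$

For $\theta>0$, this and (a) give $-\mathbb E\,m(X(\gamma))\asymp V$. On the other hand, $-\mathbb E\min m\asymp uV$ by (G) and Lemma 6.1(b).

For $\theta=0$, omit $\alpha=0$ from the norms and put $b_i=2^i$ for $i\le0$. Lemma 2.1(a) remains valid. The proofs of Lemma 4.2 and Theorem 5.1 are unchanged, because the curve depends only on derivatives of $H$. Thus (12) still holds, and its right side is at least $c\log1/\gamma$. Now $V^2\asymp\log1/\gamma$, and (G) gives $-\mathbb E\min m\le C\log1/\gamma$. □

## 7 Conclusions and Future Research

For the periodic random models considered here, the reliability of Gaussian continuation is governed by the single length $r=\gamma(\log1/\gamma)^{1/\theta}$. At resolution $r$, a stable rule locates the global minimizer no better than a blind guess, up to a constant factor. Below $r$, the deepest well can capture the path. Among separate runs of trust region rules, a constant success probability requires order $r^{-d}$ runs, and that many runs from scale $r$ suffice.

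Our constants are not explicit, and we have not shown that $P_{succ}/r$ converges for the solution curve. For $d\ge2$, we have not treated exact continuation with descent after each fold. Theorem 6.1 would apply to it once it is shown to be stable. The order of the success probability also remains open for $\theta\le0$, and for finite models with only about $\gamma^{-d}$ centres.

## A Proofs of Lemmata 2.1, 6.1, 6.2 and 6.3

**Proof of Lemma 2.1.** (a) Rescale $x$ and $s$ by $2^k$. Every derivative of bounded order of $2^{-k\theta/2}H_j$ then has variance at most

$$C2^{-k\theta}\sum_{\ell\in\text{band }j}|\ell|^{\theta-d}(1+2^{-k}|\ell|)^Ce^{-\pi^24^{-k}|\ell|^2/2}\le Cb_{j-k}^2.$$

Apply (G) on $O(R^d)$ cubes. For $k=0$, take the supremum over all of $\mathbb T$ and use the maximum principle to reduce to $s=1/2$.

(b) Let $z_i\in[-1/2,1/2]$ be the coordinate of $z$ of largest modulus. The average of $e^{2\pi i\ell\cdot z}$ has modulus at most

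$$\left|\frac{\sin\pi nz_i}{n\sin\pi z_i}\right|\le1-c\min(1,n^2z_i^2).$$

(c) We have $V^2\rho(z)=\sum|\ell|^{\theta-d}e^{-2\pi^2\gamma^2|\ell|^2}\cos2\pi\ell\cdot z$. This gives $V^2\asymp\gamma^{-\theta}$. Applying (b) to $[n,2n)^d$ with $n=\lceil1/\gamma\rceil$ gives the bound on $1-\rho$.

Let $k_s(z)=\sum_{\ell\ne0}e^{-\pi^2s^2|\ell|^2}e^{2\pi i\ell\cdot z}$. This is a periodized Gaussian density minus one, and $|k_s(z)|\le C\max(s,|z|)^{-d}$. That settles the case $\theta=d$. For $\theta<d$, the identity $|\ell|^{\theta-d}=c\int_0^\infty y^{d-\theta-1}e^{-\pi^2y^2|\ell|^2}dy$ gives

$$V^2|\rho(z)|\le C\int_0^\infty y^{d-\theta-1}\max(y,|z|)^{-d}\,dy\le C|z|^{-\theta}.\qquad□$$

**Proof of Lemma 6.1.** We use the inequality $\bar\Phi(b')\le e^{-(b'^2-b^2)/2}\bar\Phi(b)$ for $0\le b\le b'$.

(a) By (G), we have $\sup\|\nabla^2f\|\le Cu\gamma^{-2}$ except with probability $\gamma^d$. Taylor's formula gives the first claim. A union bound over $\mathcal N$ gives the second.

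(b) Inside the cube, choose $cr^{-d}$ small cubes of side $r$ at mutual distances at least $r$. Correlations between different small cubes are at most $\delta=Cu^{-2}$.

Slepian's inequality [2] states that raising the covariances of a centred Gaussian vector, with the variances fixed, stochastically lowers its maximum. Hence $S$ stochastically dominates $\sqrt{1-\delta}\,S'+\sqrt\delta\,\zeta$. Here $S'$ is the largest of independent copies of the maxima of $f$ over the points of $\mathcal N$ in the small cubes, and $\zeta$ is an independent standard normal variable. Since

$$u-\sqrt{1-\delta}\,S'-\sqrt\delta\,\zeta\le(u-S')_++C(1+|\zeta|)/u,$$

it suffices to treat $S'$.

Let $u/2\le b\le u$. Considering $f(x)+f(y)$, we obtain

$$\mathbb P(f(x)>b,\ f(y)>b)\le\bar\Phi(b)\,e^{-b^2(1-\rho(x-y))/4}.$$

By Lemma 2.1(c), the sum of the exponential factors over the points $y\in\mathcal N$ of one small cube is at most $C+C(ru/\gamma)^de^{-cu^2}\le C$. By the second moment inequality, the maximum over one small cube exceeds $b$ with probability at least $cr^d|\mathcal N|\bar\Phi(b)$. Therefore

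$$\mathbb P(S'\le b)\le\exp\left(-c\,\bar\Phi(b)/\bar\Phi(u)\right)\le\exp\left(-ce^{u(u-b)/2}\right).$$

This bounds the expectation on $\{S'\ge u/2\}$. Since $S'$ is bounded below by a standard normal variable, the Cauchy–Schwarz inequality bounds the remaining part by $\exp(C_qu^2-ce^{u^2/4})$. □

**Proof of Lemma 6.2.** For $|\alpha|\le5$ we have

$$|\partial^\alpha\Psi(z,s)|\le C_nv^{-1}e^{-L^2s^2}\min\left\{s^{-\theta-|\alpha|},\ L^{\theta+|\alpha|}(L|z|)^{-n}\right\}.$$

The first bound follows by summing absolute values. For the second, regard the Fourier coefficient of $\partial^\alpha\Psi$ as a smooth function of $\ell\in\mathbb R^d$. It vanishes for $|\ell|<L$, and its derivatives of order $n$ are at most $C_nv^{-1}e^{-L^2s^2}|\ell|^{\theta-d+|\alpha|-n}$. Poisson summation and $n$ integrations by parts give the bound.

The lemma now follows from $|a|/v\le CL^{-\theta/2}$ and from $s\ge2^{-k-1}$ on $I_k$. □

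**Proof of Lemma 6.3.** Write $\Psi(z,s)=\int\cos(2\pi\ell\cdot z)\,d\mu_s(\ell)$, where $\mu_s$ is a positive measure on the lattice points $|\ell|\ge L$. Note that $a/v\asymp r^{\theta/2}$, and that $\gamma L\le1$ for small $\gamma$.

For every $s\ge1/L$ and $0\le i\le5$,

$$\int|\ell|^id\mu_s\le Cv^{-1}L^{\theta+i}e^{-\pi^2L^2s^2}. \tag{13}$$

At a level $k<K$ we have $Ls\ge M2^{K-k-1}$. The norm in (a) is therefore at most

$$M^C(r2^K)^{\theta/2}\,2^{(K-k)(5+\theta/2)}\exp\left(-\pi^2M^24^{K-k-1}\right),$$

and (a) follows from the definition of $K$. For the other parts we distinguish two ranges of $s$.

*Range $\gamma\le s\le1/L$.* Here $\int|\ell|^id\mu_s\asymp v^{-1}s^{-\theta-i}$. On the cube $[n,2n)^d$ with $n=\lceil1/s\rceil$, the measure $\mu_s$ dominates a uniform measure of mass $c\Psi(0,s)$.

*Range $1/L<s\le2^{-K}$.* Put $n=\lceil L/M^2\rceil$ and $L'=\lceil L\rceil$. On the cube $[L',L'+n)\times[0,n)^{d-1}$ we have $s^2|\ell|^2\le s^2L^2+C$, since $sL\le M$. There $\mu_s$ dominates a uniform measure of mass

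$$cM^{-2d}v^{-1}L^\theta e^{-\pi^2L^2s^2}.$$

By (13), this is at least $cM^{-2d}\Psi(0,s)$. Also, $ns\ge M^{-2}$. Comparing the frequencies $|\ell|>3L$ with those in $L\le|\ell|\le2L$ shows that $\int|\ell|^id\mu_s\asymp L^i\Psi(0,s)$.

In both ranges we have obtained

$$\int|\ell|^id\mu_s\asymp\omega^i\Psi(0,s)\quad(0\le i\le4),\qquad a\Psi(0,s)\ge cM^{-2d}r^{\theta/2}s^{-\theta}e^{-\pi^2L^2s^2}.$$

For $s\le s_1$ we have $L^2s^2\le M^2-\sqrt M$, which gives (b) for large $M$. The lower bound in (c) follows from Lemma 2.1(b) applied to the cubes above. The upper bound in (c) and part (d) follow from the moment estimates and the inequality $1-\cos y\le y^2/2$. □
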